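# The proximal point algorithm with a general perturbation and the gradient flow on CAT(1) spaces: a logarithmic integrability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we compare the gradient flow with the proximal point algorithm having a general perturbation $\varphi(\cos d)$, for a proper lower semicontinuous convex function with a minimizer on an admissible complete CAT(1) space. Here $\varphi$ is continuous and strictly decreasing with $\varphi(c)=O(1-c)$, and the step sizes are bounded with divergent sum. We bound the Hausdorff distance between a whole proximal sequence and the gradient curve by a logarithmic integral of $\varphi$, and we prove a worst-case lower bound of the same form. We deduce that the two methods converge strongly from every initial point for the same functions, on all such spaces, if and only if $\log\varphi$ is integrable near $1$. The analogous criterion holds for complete CAT(0) spaces, and it is necessary already in $\ell^2$.

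## 1 Introduction

The proximal point algorithm goes back to Martinet, Rockafellar, and Brézis and Lions [6, 16, 21]. In a Hilbert space, the iteration

$$x_{n+1}=\operatorname*{argmin}_{y}\Big\{f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\Big\}$$

converges weakly to a minimizer of a proper lower semicontinuous convex function $f$, provided that one exists and $\sum\lambda_n=\infty$. In 1991, Güler [11] proved that, for bounded step sizes, it converges strongly from every point exactly when the gradient flow of $f$ does; see also [1, 20]. By Baillon's example [5] for the flow, strong convergence can therefore fail.

Bačák [3] extended the weak convergence theorem to complete CAT(0) spaces. On admissible complete CAT(1) spaces, Kimura and Kohsaka [13, 14] replaced the squared distance by $\tan d\sin d$. Kajimura and Kimura [12] then considered the general scheme

$$x_{n+1}\in\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{\lambda_n}\varphi(\cos d(y,x_n))\Big\}.\tag{1.1}$$

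Assuming single-valuedness and a monotone derivative $\varphi'$, they proved Δ-convergence and an estimate of the values $f(x_n)$. This leaves open whether the choice of $\varphi$ affects the path of the iterates or their strong convergence.

In this paper, we answer this question for bounded step sizes with divergent sum and for functions $f$ having a minimizer. Let $\varphi$ be continuous and strictly decreasing with $\varphi(c)=O(1-c)$ as $c\to1$, and put

$$I_\varphi(a)=\int_0^1\log^+\frac a{\varphi(c)}\,dc .$$

Let $E_\varphi(a)$ be the worst-case Hausdorff distance between a sequence (1.1) and the gradient curve from $x_1$, subject to $\lambda_n(f(x_1)-\min f)\le a$ for all $n$. We prove the following results.

- There are absolute constants $c_0,C_0>0$ such that (Theorem 6.1)
$$c_0\min\{1,I_\varphi(c_0a)\}^{1/2}\le E_\varphi(a)\le C_0\min\{1,I_\varphi(2a)\}^{1/2}.$$
- Güler's equivalence holds for $\varphi$ on all admissible complete CAT(1) spaces if and only if $\log\varphi$ is integrable near $1$ (Theorem 6.2). Hence all such perturbations give strong convergence for the same functions.
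- For every other $\varphi$, there is a function for which (1.1) with $\inf\lambda_n>0$ always converges strongly, although the gradient flow does not (Theorem 5.4).
- No $\varphi$ gives strong convergence for all functions (Theorem 5.5).

For the quadratic perturbation, error bounds of order $\sqrt a$ that are uniform in time are due to Nochetto, Savaré and Verdi [18] in Hilbert spaces, and to Ambrosio, Gigli and Savaré [2] in a setting containing CAT(0) spaces. Beyond that setting, the estimates for convex functions in [15, 17, 19] also concern the quadratic perturbation, and they depend on the time horizon. We know of no earlier estimate uniform in time for a general perturbation.

We compare the two methods at equal values of $f$ rather than at equal times. We use the known fact that a proximal step is a projection onto a sublevel set; see, for example, [8]. The first case in the proof of Theorem 3.3 adapts the interpolation argument of [18]. The examples in Section 5 use Baillon's idea [5] of moving through successive coordinate planes.

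## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space which is admissible, meaning that all distances are less than $\pi/2$. The function $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex, and it has a minimizer $p$. We normalize $f(p)=0$.

For $x,y,z\in X$ and $t\in[0,1]$, we have

$$\cos d(tx\oplus(1-t)y,z)\sin d(x,y)\ge\cos d(x,z)\sin(td(x,y))+\cos d(y,z)\sin((1-t)d(x,y)).\tag{2.1}$$

By comparison with a hemisphere, $d(\cdot,z)$ is convex.

**Lemma 2.1** ([9, 13]). *A sequence contained in a ball of radius less than $\pi/2$ has a Δ-convergent subsequence $\{z_n\}$. Its Δ-limit $z$ satisfies $h(z)\le\liminf h(z_n)$ for every proper lower semicontinuous convex function $h$.*

Put $\rho=2\sin(d/2)$, so that $\rho^2=2-2\cos d$ and $\rho\le d\le\sqrt2\rho$. This is the metric induced on $X$ by the Euclidean cone over $X$, which is a CAT(0) space [7, Theorem II.3.14]. Reshetnyak's quadrilateral inequality in CAT(0) spaces (see [4]) thus gives the following.

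**Lemma 2.2.** *For all $x,x',y,z\in X$,*
$$\rho(x,z)^2+\rho(x',y)^2\le\rho(x,y)^2+\rho(x',z)^2+2\rho(x,x')\rho(y,z).$$

The slope of $f$ is $|\partial f|(y)=\limsup_{z\to y}(f(y)-f(z))^+/d(y,z)$.

**Lemma 2.3** ([10, Theorems 3.2 and 3.3], [17, Theorem 3.5]). *For each $x\in\operatorname{dom}f$ there is a unique continuous curve $y_t=S_tx$, $t\ge0$, locally absolutely continuous for $t>0$, such that $y_0=x$ and, for every $z\in\operatorname{dom}f$,*
$$\frac{d}{dt}\,\frac{d(y_t,z)^2}2\le f(z)-f(y_t)\quad\text{for a.e. }t.\tag{2.2}$$
*Moreover, $S_{t+t'}=S_tS_{t'}$, and $f(y_t)$ is continuous and nonincreasing. It is locally absolutely continuous for $t>0$, with*
$$-\frac d{dt}f(y_t)=|\dot y_t|^2=|\partial f|(y_t)^2\quad\text{for a.e. }t.$$

We call $\{S_tx\}$ the gradient curve from $x$. By (2.2), we have $f(y_t)\to0$ and

$$d(y_t,z)\le d(y_{t'},z)\quad\text{whenever }t'\le t\text{ and }f(z)\le f(y_t).\tag{2.3}$$

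Convexity gives $|\partial f|\ge2f/\pi$. Hence each level $h\in\,]0,f(x)]$ is attained at exactly one point of the curve, and this point is a locally Lipschitz function of $h$. Multiplying $f$ or $d$ by a positive constant only reparametrizes the curve.

A *perturbation* is a continuous strictly decreasing function $\varphi\colon\,]0,1]\to[0,\infty[$ with $\varphi(c)=O(1-c)$ as $c\to1$. This class contains the functions considered in [12]. A *$\varphi$-proximal sequence* is any sequence satisfying (1.1) with $x_1\in\operatorname{dom}f$ and $\lambda_n>0$. Put

$$\psi(s)=\varphi(\cos s),\qquad\sigma(u)=\sup\{s\in[0,\pi/2[\;:\psi(s)\le u\}.$$

By Fubini's theorem and the substitution $c=\cos s$,

$$J(a):=\int_0^a\sigma(u)^2\frac{du}u=\int_0^{\pi/2}2s\log^+\frac a{\psi(s)}\,ds,\qquad2I_\varphi(a)\le J(a)\le\pi I_\varphi(a).\tag{2.4}$$

If $\log\varphi$ is integrable near $1$, then $I_\varphi(a)\to0$ as $a\downarrow0$. Otherwise $I_\varphi\equiv\infty$.

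## 3 Properties of a proximal step

**Lemma 3.1.** *The set in (1.1) is nonempty. If $f(x_n)>0$, then $f(x_{n+1})<f(x_n)$, and if $f(x_n)=0$, then $x_{n+1}=x_n$. If $\sum\lambda_n=\infty$, then $f(x_n)\to0$.*

*Proof.* A point farther from $x_n$ than $p$ is a worse competitor than $p$. So a minimizing sequence can be taken in a ball of radius less than $\pi/2$. Lemma 2.1, applied to $f$ and $d(\cdot,x_n)$, gives a minimizer.

Choose $K$ with $\psi(t\pi/2)\le Kt^2$ for $t\in[0,1/2]$. Testing with $tp\oplus(1-t)x_n$, we get
$$f(x_{n+1})\le(1-t)f(x_n)+Kt^2/\lambda_n .$$
This gives the strict decrease. The case $f(x_n)=0$ is clear. If $f(x_n)\ge\varepsilon>0$ for all $n$, the choice $t_n=\min\{1/2,\varepsilon\lambda_n/(2K)\}$ gives $f(x_n)-f(x_{n+1})\ge\varepsilon t_n/2$. This is impossible when $\sum\lambda_n=\infty$. □

In the rest of this section, $0<f(x)<\infty$ and $x'$ minimizes $f+\psi(d(\cdot,x))/\lambda$. Put
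$$s=d(x,x')>0,\qquad\gamma=\frac{f(x)-f(x')}s .$$
By minimality, $x'$ is a nearest point to $x$ in $\{f\le f(x')\}$, and

$$\psi(s)\le\lambda\gamma s.\tag{3.1}$$

The next lemma is a derivative-free version of the first inequality in [12, Theorem 3.1].

**Lemma 3.2.** *Suppose that $f(x')>0$. There is $g\in\,]0,\gamma]$ such that*
$$f(z)\ge f(x')-g\,(d(z,x)-s)\quad\text{for all }z\in X.\tag{3.2}$$
*Moreover, let $w$ lie on the geodesic from $x'$ to $x$ with $u=d(x',w)>0$. Then, for $z\in\operatorname{dom}f$ and $D=d(z,x')$,*
$$\cos d(z,w)\le\cos u\cos D+\frac{\sin u}g\,\frac{\sin D}D\,(f(z)-f(x')),\tag{3.3}$$
*where $\sin D/D=1$ if $D=0$.*

*Proof.* The function $m(r)=\inf\{f(z):d(z,x)\le r\}$ is finite, convex and nonincreasing on $[0,\infty[$, and $m(s)=f(x')$. Let $-g$ be a subgradient of $m$ at $s$. Then (3.2) holds. Taking $z=x$ and $z=p$ shows that $0<g\le\gamma$.

For (3.3), we may assume $D>0$. Put $z_t=tz\oplus(1-t)x'$. Since $d(z_t,x)-s\le d(z_t,w)-u$, convexity and (3.2) give
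$$d(z_t,w)\ge u-t(f(z)-f(x'))/g .$$
By (2.1), for small $t\ge0$,
$$\cos d(z,w)\sin(tD)+\cos u\sin((1-t)D)\le\sin D\,\cos\Big(u-t\,\frac{f(z)-f(x')}g\Big).$$
Equality holds at $t=0$. Comparing the derivatives there gives (3.3). □

**Theorem 3.3.** *Suppose that $f(x')>0$, and let $g$ be as in Lemma 3.2. Let $y,y'$ lie on one gradient curve, with $f(y)=f(x)$ and $f(y')=f(x')$. Put $\varepsilon=\rho(x,y)$ and $\varepsilon'=\rho(x',y')$. Then*
$$\varepsilon'\le\varepsilon+s\qquad\text{and}\qquad\varepsilon'^2\le(1+s^2)\varepsilon^2+4s^2\log\frac\gamma g+s^4 .$$

*Proof.* By (2.3), $\varepsilon'\le\rho(x',y)\le\varepsilon+s$. Put $L=\log(\gamma/g)$.

*Case 1: $\gamma\le2g$.* For $u\in[0,s]$, let $w(u)$ be the point at distance $u$ from $x'$ on the geodesic to $x$. Let $z(u)$ be the point of the gradient curve at level $f(x')+\gamma u$. The function $Q(u)=\cos d(w(u),z(u))$ is Lipschitz.

Let $0<v<u\le s$ and $D=d(x',z(u))$. Convexity gives $f(w(v))\le f(z(v))$. Hence, by (2.3) and (2.1),
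$$Q(v)\ge\cos d(w(v),z(u))\ge\frac{Q(u)\sin v+\cos D\,\sin(u-v)}{\sin u}.$$
Letting $v\uparrow u$, we get $Q'(u)\le(Q(u)\cos u-\cos D)/\sin u$ for a.e. $u$. By (3.3), $Q(u)\le\cos u\cos D+(\gamma/g)u\sin u$. Since $u\cos u\le\sin u$, it follows that
$$Q'(u)\le\Big(\frac\gamma g-\cos D\Big)\sin u .$$
By (2.3), $1-\cos D\le\rho(x',y)^2/2\le\varepsilon^2+s^2$. Integrating over $[0,s]$, we obtain
$$\varepsilon'^2-\varepsilon^2=2(Q(s)-Q(0))\le s^2\Big(\frac\gamma g-1+\varepsilon^2+s^2\Big).$$
The claim follows because $\gamma/g-1\le2L$ in this case.

*Case 2: $\gamma>2g$.* Let $z$ be the point of the gradient curve at level $f(x')+gs$. On the time interval from $y$ to $z$, put $h(t)=f(y_t)-f(x')$ and $A=\int h\,dt$. Then $h$ decreases from $\gamma s$ to $gs$, and $-h'=|\dot y_t|^2$. The Cauchy–Schwarz inequality gives
$$d(y,z)\le A^{1/2}\Big(\int\frac{-h'}h\,dt\Big)^{1/2}=\sqrt{AL}.$$
Since $\sin d/d\ge1/2$ on $X$, (2.2) gives $\frac d{dt}\rho(y_t,x')^2\le-h(t)$. Together with (2.3), this yields
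$$\varepsilon'^2\le\rho(x',z)^2\le\rho(x',y)^2-A .$$
By (3.3) with $w=x$, we have $\rho(x',z)^2\le\rho(x,z)^2+2s^2$. Lemma 2.2 therefore gives
$$\rho(x',y)^2\le\varepsilon^2+2s^2+2s\sqrt{AL}.$$
Thus $\varepsilon'^2\le\varepsilon^2+2s^2+s^2L$. Since $L>\log2>2/3$, this is at most $\varepsilon^2+4s^2L$. □

## 4 The proximal point algorithm and the gradient flow

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\{x_n\}$ be a $\varphi$-proximal sequence with $\sum\lambda_n=\infty$ and $\lambda_nf(x_1)\le a$ for all $n$. Then the Hausdorff distance between $\{x_n:n\in\mathbb N\}$ and $\{S_tx_1:t\ge0\}$ is at most $C\,I_\varphi(2a)^{1/2}$.*

*Proof.* The case $f(x_1)=0$ is trivial. Rescaling $f$ and $\lambda_n$, we may assume that $f(x_1)=1$ and $\lambda_n\le a$. Put $J=J(2a)$. Since $X$ has diameter at most $\pi/2$, we may also assume $J\le1$. Put $\sigma_0=\sigma(a)$. By (2.4), $\sigma_0^2\le J/\log2\le2J$.

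For $n$ with $f(x_n)>0$, let $s_n$ and $\gamma_n$ be the quantities of Section 3 for the step from $x_n$ to $x_{n+1}$. Put $\delta_n=\gamma_ns_n=f(x_n)-f(x_{n+1})\le1$. By (3.1),
$$s_n\le\sigma(a\delta_n)\le\sigma_0.\tag{4.1}$$
Let $N=\{n:f(x_{n+1})>0\}$. For $n\in N$, let $g_n$ be given by Lemma 3.2.

*Step 1: $\sum_{n\in N}s_n^2\le7$.* Apply (3.3) with $z=p$ and $w=x_n$, and use $g_n\le\delta_n/s_n$. We get
$$\frac4{\pi^2}\,s_n^2\,\frac{f(x_{n+1})}{\delta_n}\le\cos d(x_{n+1},p)-\cos d(x_n,p).\tag{4.2}$$
On the upper half of the interval $[f(x_{n+1}),f(x_n)]$ we have $2h\ge\delta_n$. So (4.1) gives
$$s_n^2\,\frac{\delta_n}{f(x_n)}\le2\int_{f(x_{n+1})}^{f(x_n)}\sigma(2ah)^2\frac{dh}h .$$
Since $1\le f(x_{n+1})/\delta_n+2\delta_n/f(x_n)$, summation gives $\sum_{n\in N}s_n^2\le\pi^2/4+4J\le7$.

*Step 2: two kinds of steps.* Define
$$\omega(\tau)=\begin{cases}\sigma(a\sigma_0\tau)&(0<\tau\le1/\sigma_0),\\ 1/\tau&(\tau\ge1/\sigma_0).\end{cases}$$
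This function is nondecreasing up to $1/\sigma_0$ and decreasing afterwards. By (4.1) and $\delta_n\le1$, we have $s_n\le\omega(\gamma_n)$. Also
$$\int_0^\infty\omega(\tau)^2\frac{d\tau}\tau=J(a)+\frac{\sigma_0^2}2\le2J .$$
Taking $z=x_{n+2}$ in (3.2) gives $\delta_{n+1}\le g_ns_{n+1}$. Hence $\gamma_{n+1}\le g_n\le\gamma_n$, and the intervals $]g_n,\gamma_n[$ are disjoint.

Call $n\in N$ *regular* if $\omega(g_n)\ge s_n/2$. In this case $\omega\ge s_n/2$ on $[g_n,\gamma_n]$. Therefore
$$\sum_{n\text{ regular}}s_n^2\log\frac{\gamma_n}{g_n}\le8J .$$
If $n$ is irregular, then $\omega(g_n)<\omega(\gamma_n)$, so $g_n<1/\sigma_0$. Every later $m\in N$ then satisfies $s_m\le\omega(\gamma_m)\le\omega(g_n)<s_n/2$. Therefore
$$\sum_{n\text{ irregular}}s_n\le2\sigma_0 .$$

*Step 3: accumulation of errors.* When $f(x_n)>0$, let $y_n$ be the point of the gradient curve from $x_1$ at level $f(x_n)$, and put $\varepsilon_n=\rho(x_n,y_n)$. Then $\varepsilon_1=0$. Put $b_n=4s_n^2\log(\gamma_n/g_n)+s_n^4$. By Steps 1 and 2, the sum of $b_n$ over regular $n$ is at most $46J$.

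Apply the first inequality of Theorem 3.3 at irregular steps and the second at regular steps. By induction,
$$\varepsilon_n\le\exp\Big(\frac12\sum_{k<n}s_k^2\Big)\Bigg(\sum_{\substack{k<n\\ \text{irregular}}}s_k+\Big(\sum_{\substack{k<n\\ \text{regular}}}b_k\Big)^{1/2}\Bigg)\le e^{7/2}\big(2\sqrt2+\sqrt{46}\big)\sqrt J .$$

*Step 4: conclusion.* Suppose that $f(x_n)>0$ and $f(x_{n+1})\le f(S_tx_1)\le f(x_n)$. By (2.3),
$$d(S_tx_1,x_{n+1})\le d(y_n,x_{n+1})\le\sqrt2\,\varepsilon_n+\sigma_0 .$$
This covers every term of the sequence other than $x_1=S_0x_1$. Since $f(x_n)\to0$, it also covers every point of the curve, with one possible exception. The exception is a minimizer reached by the curve in finite time while all $f(x_n)>0$, and that point is the limit of $\{y_n\}$. The theorem now follows from (2.4). □

## 5 A family of convex functions on $\ell^2$

Let
$$B=\{\xi\in\ell^2:\xi_i\ge0\text{ for all }i,\ \|\xi\|\le1\}.$$
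Its diameter is $\sqrt2<\pi/2$. Hence, for $0<r\le1$, the set $B$ with the metric $r\|\xi-\xi'\|$ is an admissible complete CAT(1) space, which we denote by $B_r$. Norms, slopes and gradient curves in this section refer to $r=1$. Put $\bar x=(1/2,0,0,\dots)$.

Call a sequence $0=k_0<k_1<\cdots$ *sparse* if the numbers $K_i=(k_i-k_{i-1})/2$ satisfy $\sum_i1/K_i\le1/400$. For such a sequence, define
$$F_i(\xi)=\max_{0\le b\le1}e^{-k_{i-1}-bK_i}\big(b\xi_i-(1-b)\xi_{i+1}\big),\qquad f=\sup_{i\ge1}F_i .$$
These functions are convex, positively homogeneous and 1-Lipschitz. For $\xi$ with nonnegative coordinates,
$$e^{K_i-k_i}\xi_i\le F_i(\xi)\le e^{-k_{i-1}}\xi_i.\tag{5.1}$$
In particular, $0$ is the only minimizer of $f$ on $B$. Put
$$\beta_i(k)=\frac2{K_i}\min\{1,e^{k_i-k}\}\,\mathbf 1_{\{k\ge k_{i-1}\}},\qquad\beta=\Big(2\sum_i\beta_i^2\Big)^{1/2}.$$
Direct integration gives $\int\beta_i\le6$ and $\int\beta_i^2\le10/K_i$. Hence $\int\beta^2\le1/20$.

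**Lemma 5.1.** *We have $\|S_t\bar x\|\ge3/8$ for all $t$. The part of this curve between the levels $e^{-k}$ and $e^{-k'}$, where $k<k'$, has length at most $\int_k^{k'}\beta$.*

*Proof.* We first show that
$$|\partial f|(\xi)\ge f(\xi)/\beta(k)\quad\text{if }0<\|\xi\|<1\text{ and }f(\xi)=e^{-k}.\tag{5.2}$$
By (5.1), the set $\mathcal A=\{i:F_i(\xi)=f(\xi)\}$ is finite and nonempty, and $\sup_{i\notin\mathcal A}F_i(\xi)<f(\xi)$.

Let $i\in\mathcal A$. Then $\xi_i>0$ and $k\ge k_{i-1}$. Differentiation in $b$ shows that the maximum defining $F_i(\xi)$ is attained only at
$$b_i=\min\Big\{1,\ \frac{\xi_{i+1}}{\xi_i+\xi_{i+1}}+\frac1{K_i}\Big\}.$$
Put $l_i=b_i\xi_i-(1-b_i)\xi_{i+1}$. Then $0<l_i\le(\xi_i+\xi_{i+1})/K_i$, with equality on the right if $b_i<1$. Also $l_i=e^{k_{i-1}+b_iK_i-k}\le e^{-K_i}e^{k_i-k}$. Thus $l_i\le\beta_i(k)$.

If $b_i<1$, then
$$F_i(\xi)\ge\frac{e^{K_i-k_i}}{K_i}(\xi_i+\xi_{i+1})>e^{-k_i}\xi_{i+1}\ge F_{i+1}(\xi),$$
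so $i+1\notin\mathcal A$.

Define $w\in\ell^2$ as follows. Put $w_i=-l_i$ for $i\in\mathcal A$, put $w_{i+1}=l_i$ when $i\in\mathcal A$ and $i+1\notin\mathcal A$, and let the other coordinates vanish. Then $\|w\|\le\beta(k)$, and $\xi+tw\in B$ for small $t>0$. For each $i\in\mathcal A$, we have $b_iw_i-(1-b_i)w_{i+1}=-l_i$. Since the maximizer $b_i$ is unique, the derivative of $F_i$ at $\xi$ in the direction $w$ equals $-f(\xi)$. The same then holds for $f$, which proves (5.2).

Now let $y_t=S_t\bar x$. By (2.3), $\|y_t\|\le1/2$. Since $B$ is separable and $f$ is continuous, (2.2) shows that, for a.e. $t$,
$$\langle\dot y_t,y_t-z\rangle\le f(z)-f(y_t)\quad\text{for all }z\in B.$$
The choice $z=2y_t$ gives $\frac d{dt}\|y_t\|^2\ge-2f(y_t)$.

While $y_t\ne0$, put $\kappa(t)=-\log f(y_t)$. Then $\dot\kappa=|\partial f|(y_t)^2/f(y_t)$. By (5.2),
$$f(y_t)\le\beta(\kappa)^2\dot\kappa,\qquad\|\dot y_t\|\le\beta(\kappa)\dot\kappa .$$
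The first inequality gives $\|y_t\|^2\ge1/4-1/10>(3/8)^2$. The second gives the bound on the length. □

For $0<r\le1$ and $\lambda>0$, define the nonincreasing function
$$v(k)=\sup\{u\in[0,1]:\psi(ru)\le\lambda e^{-k}u/2\}\qquad(k\in\mathbb R).$$
By Fubini's theorem,
$$\int_0^\infty v^2\,dk\ge\int_0^12u\log^+\frac{\lambda u}{2\psi(ru)}\,du\ge\frac1{r^2}\int_0^r2s\log^+\frac\lambda{\psi(s)}\,ds-2.\tag{5.3}$$
Let $P_j$ denote the orthogonal projection onto the first $j$ coordinates.

**Lemma 5.2.** *Let $\{x_n\}$ be a $\varphi$-proximal sequence for $f$ in $B_r$, with $\lambda_n\ge\lambda$ and $\|x_n\|\ge\varepsilon>0$ for all $n$. Let $j_0\ge1$ satisfy $f(x_1)\ge e^{-k_{j_0}}$ and*
$$\max\{2e^{-K_{j+1}},\ \|x_1-P_{j+1}x_1\|\}\le\varepsilon^2/4\quad\text{for all }j\ge j_0 .$$
*Then $\sum_{j\ge j_0+2}v(k_j)\le4\|x_1\|^2/\varepsilon$.*

*Proof.* Put $s_n=\|x_{n+1}-x_n\|$. The point $x_{n+1}$ is the projection of $x_n$ onto a closed convex set containing $0$. Hence $\langle x_n,x_{n+1}\rangle\ge\|x_{n+1}\|^2\ge\varepsilon^2$ and $\sum s_n^2\le\|x_1\|^2$.

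We claim that
$$f(x_{n+1})\ge e^{-k}\quad\text{implies}\quad s_n\ge v(k)/2.\tag{5.4}$$
Otherwise there is $u\in\,]2s_n,1]$ with $\psi(ru)\le\lambda e^{-k}u/2$. The point $z=(1-u/2)x_{n+1}$ satisfies $\|z-x_n\|<u$, and so
$$f(z)+\psi(r\|z-x_n\|)/\lambda_n<(1-u/2)f(x_{n+1})+e^{-k}u/2\le f(x_{n+1}).$$
This contradicts minimality.

For $j\ge j_0$, let $n_j$ be the last index $n$ with $f(x_n)\ge e^{-k_j}$. It exists by Lemma 3.1. Let $n<n_j$ and $h=f(x_{n+1})\ge e^{-k_j}$. By (5.1), the constraints $F_i\le h$ with $i>j$ hold on all of $B$. Project $x_n$ onto
$$\{z\in\ell^2:z_i\ge0\text{ for all }i,\ F_i(z)\le h\text{ for }i\le j\}.$$
This changes only the first $j+1$ coordinates and does not increase the norm. The projection therefore lies in $B\cap\{f\le h\}$, and so it equals $x_{n+1}$. It follows that
$$\|x_{n_j}-P_{j+1}x_{n_j}\|=\|x_1-P_{j+1}x_1\|\le\varepsilon^2/4 .$$

On the other hand, put $m=n_{j+1}+1$. Then $f(x_m)<e^{-k_{j+1}}$, and (5.1) gives
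$$\|P_{j+1}x_m\|\le\sum_{i\le j+1}e^{k_i-K_i-k_{j+1}}\le2e^{-K_{j+1}}\le\varepsilon^2/4 .$$
Thus $\langle x_{n_j},x_m\rangle\le\varepsilon^2/2$. Consequently, $n_j<n_{j+1}$ and $\|x_{n_j}-x_m\|\ge\varepsilon$.

For $n\le n_{j+1}$ we have $n+1\le n_{j+2}$. So (5.4) gives
$$\sum_{n=n_j}^{n_{j+1}}s_n^2\ge\frac{v(k_{j+2})}2\sum_{n=n_j}^{n_{j+1}}s_n\ge\frac\varepsilon2\,v(k_{j+2}).$$
Each $n$ occurs in at most two of these sums. Summing over $j$ completes the proof. □

**Lemma 5.3.** *Let $v\colon[0,\infty[\,\to[0,1]$ be nonincreasing. If $\|v\|_{L^2}\ge240$, there is a sparse sequence with $\sum_{j\ge3}v(k_j)\ge5$. If $\|v\|_{L^2}=\infty$, the sum can be made infinite.*

*Proof.* By duality, there is $w\ge0$ with $\|w\|_{L^2}=1/30$ and $\int vw\ge8$. In the second case we can have $\int vw=\infty$. Adding a small multiple of $1/(1+k)$, we may assume instead that $w>0$, $\int w=\infty$ and $\int w^2\le1/800$.

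Define $k_j$ by $\int_0^{k_j}w=j$. The Cauchy–Schwarz inequality gives $1\le2K_j\int_{k_{j-1}}^{k_j}w^2$, so the sequence is sparse. Finally,
$$\int vw\le\sum_{j\ge0}v(k_j)\le3+\sum_{j\ge3}v(k_j).\qquad\square$$

**Theorem 5.4.** *Suppose that $\log\varphi$ is not integrable near $1$. Then there is a Lipschitz convex function $f$ on $B_1$, with unique minimizer $0$, such that:*

- *every $\varphi$-proximal sequence with $\inf\lambda_n>0$ converges strongly to $0$;*
- *the gradient curve from $\bar x$ does not converge strongly.*

*Proof.* Take $r=1$, and write $v_\lambda$ for $v$. By (5.3), $\|v_1\|_{L^2}=\infty$. Choose a sparse sequence with $\sum v_1(k_j)=\infty$, and let $f$ be the associated function.

We have $v_\lambda(k)=v_1(k-\log\lambda)$ and $k_{j+1}-k_j\to\infty$. Hence $v_\lambda(k_j)\ge v_1(k_{j+1})$ for large $j$, and $\sum v_\lambda(k_j)=\infty$ for every $\lambda>0$.

Along a proximal sequence, $\|x_n\|$ is nonincreasing. If its limit $\varepsilon$ were positive, Lemma 5.2 would apply with a large $j_0$ and give a contradiction. The second assertion follows from Lemma 5.1, since a strong limit of the curve would be a minimizer. □

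**Theorem 5.5.** *For every perturbation $\varphi$ and every $\Lambda>0$, there is a Lipschitz convex function on $B_1$ with a minimizer such that no $\varphi$-proximal sequence from $\bar x$ with $\lambda_n\le\Lambda$ and $\sum\lambda_n=\infty$ converges strongly.*

*Proof.* Since $\sigma(u)\to0$ as $u\downarrow0$, we can choose $\eta>0$ and a sparse sequence such that $\theta(k)=\sigma(\Lambda\eta e^{-k})$ satisfies $\sum_{j\ge0}\theta(k_j)\le10^{-4}$. Then
$$\int\theta\beta\le6\sqrt2\sum_{j\ge0}\theta(k_j)\le9\cdot10^{-4}.$$
Consider a proximal sequence for $\eta f$. While $x_n\ne0$, put $\kappa_n=-\log f(x_n)$, let $y_n$ be the point of the gradient curve with $f(y_n)=f(x_n)$, and put $\varepsilon_n=\|x_n-y_n\|$. By (3.1), $s_n=\|x_{n+1}-x_n\|\le\theta(\kappa_n)$.

Suppose that $x_{n+1}\ne0$. By (2.3) and the projection property, $\varepsilon_{n+1}$ is at most both $\|x_{n+1}-y_n\|$ and $\|x_n-y_{n+1}\|$. The squares of these two norms add up to
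$$\varepsilon_n^2+\varepsilon_{n+1}^2+2\langle x_n-x_{n+1},y_n-y_{n+1}\rangle .$$
By Lemma 5.1, we therefore have
$$\varepsilon_{n+1}\le\varepsilon_n+s_n,\qquad\varepsilon_{n+1}^2\le\varepsilon_n^2+2s_n\int_{\kappa_n}^{\kappa_{n+1}}\beta .$$
Use the first inequality when $\theta(\kappa_{n+1})<\theta(\kappa_n)/2$. These steps have total length at most $2\theta(0)$. Use the second at the other steps, where $s_n\le2\theta$ on $[\kappa_n,\kappa_{n+1}]$. We get
$$\varepsilon_n\le2\theta(0)+\Big(4\int\theta\beta\Big)^{1/2}<\frac1{10}.$$
Hence $\|x_{n+1}\|\ge3/8-\varepsilon_n-s_n>1/4$ whenever $x_n\ne0$. By induction, $\|x_n\|>1/4$ for all $n$. Since $f(x_n)\to0$, the sequence has no strong limit. □

## 6 Strong convergence of the proximal point algorithm

Let $E_\varphi(a)$ be the supremum of the Hausdorff distance in Theorem 4.1. It is taken over all $X$ and $f$ as in Section 2, and all $\varphi$-proximal sequences with $\sum\lambda_n=\infty$ and $\sup_n\lambda_nf(x_1)\le a$.

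**Theorem 6.1.** *There are absolute constants $c_0,C_0>0$ such that, for every perturbation $\varphi$ and every $a>0$,*
$$c_0\min\{1,I_\varphi(c_0a)\}^{1/2}\le E_\varphi(a)\le C_0\min\{1,I_\varphi(2a)\}^{1/2}.$$

*Proof.* The upper bound follows from Theorem 4.1 and admissibility.

For the lower bound, put
$$M=240^2+2,\qquad a'=e^{-M}a,\qquad r=\min\{1,\sqrt{J(a')/M}\}>0.$$
We claim that $\int_0^r2s\log^+(a/\psi(s))\,ds\ge Mr^2$. If $\psi(r)\le a'$, the logarithm is at least $M$ on $]0,r]$. Otherwise $\log^+(a'/\psi)$ vanishes beyond $r$, so the integral is at least $J(a')\ge Mr^2$.

Take $\lambda=a$. By (5.3) and Lemma 5.3, there is a sparse sequence with $\sum_{j\ge3}v(k_j)\ge5$. Let $f$ be the associated function, and consider a $\varphi$-proximal sequence in $B_r$ with $x_1=\bar x$ and $\lambda_n=a$. Note that $e^{-k_1}\le f(\bar x)\le1/2$.

If $\|x_n\|\ge1/4$ for all $n$, Lemma 5.2 with $j_0=1$ gives $\sum_{j\ge3}v(k_j)\le4$, a contradiction. So $\|x_n\|<1/4$ for some $n$. By Lemma 5.1, this point has distance at least $r/8$ in $B_r$ from the whole gradient curve. Thus $E_\varphi(a)\ge r/8$, and (2.4) completes the proof. □

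**Theorem 6.2.** *For a perturbation $\varphi$, the following conditions are equivalent.*

(a) *$\displaystyle\int_{1/2}^1\log\varphi(c)\,dc>-\infty$.*

(b) *$E_\varphi(a)\to0$ as $a\downarrow0$.*

(c) *Let $X$ be any admissible complete CAT(1) space, $f$ any proper lower semicontinuous convex function on $X$ with a minimizer, and $\{\lambda_n\}$ any bounded positive sequence with $\sum\lambda_n=\infty$. Then all $\varphi$-proximal sequences with these step sizes converge strongly if and only if all gradient curves from $\operatorname{dom}f$ converge strongly.*

(d) *The statement in (c) holds for $\lambda_n\equiv1$.*

*Proof.* Theorem 6.1 gives (a)⇒(b). The implication (c)⇒(d) is trivial, and Theorem 5.4 gives (d)⇒(a).

Assume (b), and put $\Lambda=\sup\lambda_n$. Every cluster point of a proximal sequence, or of a gradient curve as $t\to\infty$, is a minimizer. By (4.2) and (2.3), the distance to each minimizer is nonincreasing, unless the sequence is eventually constant. Since $X$ is complete, a proximal sequence or a gradient curve therefore converges strongly if and only if its range is totally bounded.

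Suppose that all gradient curves converge strongly. The tail $\{x_n:n\ge m\}$ of a proximal sequence lies within $E_\varphi(\Lambda f(x_m))$ of the totally bounded set $\{S_tx_m:t\ge0\}$. This distance tends to $0$ as $m\to\infty$, so $\{x_n\}$ is totally bounded.

Conversely, suppose that all proximal sequences converge strongly, and let $x\in\operatorname{dom}f$. The set $\{S_tx:t\ge T\}$ lies within $E_\varphi(\Lambda f(S_Tx))$ of a proximal sequence starting at $S_Tx$. This distance tends to $0$ as $T\to\infty$, and $\{S_tx:0\le t\le T\}$ is compact. Hence the curve is totally bounded. □

**Corollary 6.3.** *Let $\psi\colon[0,\infty[\,\to[0,\infty[$ be continuous and strictly increasing, with $\psi(s)=O(s^2)$ as $s\downarrow0$. On complete CAT(0) spaces, consider (1.1) with $\psi(d)$ in place of $\varphi(\cos d)$, for proper lower semicontinuous convex functions with minimum value $0$.*

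(i) *If $\sum\lambda_n=\infty$ and $\lambda_nf(x_1)\le a$ for all $n$, then the Hausdorff distance between the sequence and the gradient curve from $x_1$ is at most*
$$C\Big(\int_0^\infty s\log^+\frac{2a}{\psi(s)}\,ds\Big)^{1/2}.$$

(ii) *The statement in Theorem 6.2(c) holds on all complete CAT(0) spaces if and only if $\int_0^1s\log\psi(s)\,ds>-\infty$. If this integral diverges, the statement fails in $\ell^2$.*

*Proof.* Let $Y$ be a closed ball centered at a minimizer $p$. Gradient curves starting in $Y$ stay in $Y$. Projecting a point $z\notin Y$ onto $Y$ moves it along the geodesic to $p$. This does not increase $f$, and it strictly decreases the distance to each point of $Y$. So proximal steps from points of $Y$ are the same in $Y$ as in the whole space.

For large $R$, the space $(Y,d/R)$ is an admissible complete CAT(1) space, and the perturbation becomes $\varphi(c)=\psi(R\arccos c)$. Theorems 4.1 and 6.2, with a change of variables, give (i) and the sufficiency in (ii). For the necessity, extend the function of Theorem 5.4 by $\infty$ outside $B$. □

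**Example 6.4.** Theorem 6.1 gives the following orders as $a\downarrow0$.

| $\varphi(c)$ | order of $E_\varphi(a)$ |
|---|---|
| $1/c-c$ (that is, $\tan d\sin d$), $-\log c$, $1-c$ | $a^{1/2}$ |
| $(1-c)^q$, $q\ge1$ | $a^{1/(2q)}$ |
| $\exp(-2(1-c)^{-\alpha})$, $0<\alpha<1$ | $(\log(1/a))^{-(1-\alpha)/(2\alpha)}$ |
| $\exp(-2(1-c)^{-\alpha})$, $\alpha\ge1$ | $1$ |

The function $\exp(-2/(1-c))$ is smooth and strictly convex on $]0,1]$, so it satisfies the hypotheses of [12, Theorem 4.1]. Thus both sides of the criterion occur within the class studied there.

When $\log\varphi$ is not integrable near $1$, Theorem 5.4 shows that the algorithm can converge strongly where the flow does not. We have not determined whether, for such $\varphi$, the opposite can also happen.
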